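# Self-Concordant Barriers Generated by Linear Programming and Weighted Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a linear program with added logarithmic terms, each of weight at least one, is a self-concordant function of the right-hand side. We ask how small the parameter of a barrier obtained in this way can be when the number of variables is unrestricted. For pointed polyhedral cones the answer is the extension complexity. For polytopes it can be exponentially smaller: some $n$-gons have extension complexity $\Omega(\sqrt n)$ and a barrier of this type with parameter $O(\ln n)$. Nevertheless, for a random polytope defined by $n$ pairs of inequalities in dimension $m$, with $C\ln^3 n\le m\le n/4$, with high probability every such barrier has parameter $\Omega(n/\ln^2 n)$. This remains true if the logarithms are replaced by any self-concordant barriers of bounded parameter, and if the polytope is only approximated within a constant factor. The parameter $O(\sqrt{mn})$ of the hybrid volumetric barrier therefore cannot in general be obtained from such reformulations. We give an application to Fisher markets with Leontief utilities.

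**Keywords:** Weighted analytic center, Self-concordant barrier, Volumetric barrier, Extended formulation, Fisher equilibrium.

## 1 Introduction

The subject of this paper is the parametric problem

$$
\begin{aligned}
(\mathrm{LPWC}_y)\qquad \phi(y):=\min\quad & g(x):=c^Tx-\sum_{i=1}^N w_i\ln(x_i)\\
\text{s.t.}\quad & Mx=b+By,\quad x>0,
\end{aligned}
$$

where $y\in\Re^m$ and $M$ has independent rows. For fixed $y$ this is Anstreicher's common generalization of linear programming and weighted centering [2]. We assume throughout that $w_i\ge1$, the normalization that makes $g(\cdot)$ 1-self-concordant.

The algorithms in [2] follow the central path of a barrier for a polyhedron $K\subset\Re^m$ with $n$ constraints, and their iteration bounds are proportional to the square root of the barrier's parameter. The best bound there comes from a function outside the model, the hybrid volumetric barrier of Vaidya and Atkinson [17], which lowers the parameter from $n$ to $O(\sqrt{mn})$. The model also produces barriers of its own, since $\phi(\cdot)$ is self-concordant. With auxiliary variables, weights and a linear term all free to be chosen, can $\phi(\cdot)$ do the job of the volumetric barrier?

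Partial minimization of barriers goes back to Nesterov and Nemirovskii [14], and was studied algorithmically by Chares [6]. It yields a barrier whose parameter is the *extension complexity* of $K$, the least number of inequalities in a description with auxiliary variables [18]. This is $O(\ln n)$ for regular $n$-gons [4, 9] and $\Omega(\sqrt n)$ for generic ones [9]. We show that extension complexity is exactly the best parameter for pointed cones, but that it can overestimate the best parameter exponentially for polytopes.

Lower bounds on extension complexity therefore do not transfer to polytopes in general. Our main result is a direct lower bound of $\Omega(n/\ln^2n)$ for symmetric polyhedra whose constraint normals are nearly orthogonal in small groups. It allows any number of auxiliary variables, and also second-order cones, exponential cones, power cones and semidefinite blocks of bounded order. For barriers with parameter at most $n^2$, we obtain a corresponding bound of $\Omega(\sqrt n/\ln^2 n)$ on the number of short steps needed to follow some central path.

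Earlier iteration lower bounds for the logarithmic barrier, such as [7, 16], concern a fixed formulation. The bound in [1] applies to all barriers, but relies on data of very large size. Kwan, Sauermann and Zhao [11] construct polytopes of dimension $n^{o(1)}$ and extension complexity $n^{1-o(1)}$. Combined with our result for cones, these give a lower bound for exact linear formulations of polyhedra with a highly degenerate vertex. Our main result needs neither exactness, linearity nor degeneracy.

Section 2 describes the value function and treats cones. Section 3 constructs barriers with small parameters, and section 4 proves the lower bounds. In section 5 we apply the lower bound to a market equilibrium problem.

**Notation** We use $e$ for a vector of ones, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{cl}$ for closure. When a barrier $F(\cdot)$ is understood, $\|h\|_x=(h^T\nabla^2F(x)h)^{1/2}$.

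## 2 The value function

We first fix terminology, allowing more general terms than logarithms.

**Definition 1**

1. *A $\vartheta$-self-concordant barrier, $\vartheta\ge1$, for a closed convex set is a $C^3$ convex function $F(\cdot)$ on its interior that tends to infinity at the boundary and satisfies*
$$|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\vartheta D^2F[h,h].$$

2. *For $i=1,\dots,N$ let $X_i$ be an open convex set containing no line, and let $F_i(\cdot)$ be a $\nu$-self-concordant barrier for $\mathrm{cl}\,X_i$. Let $X=\prod_iX_i$, $w_i\geq 1$, and*
$$g(x)=c^Tx+\sum_iw_iF_i(x_i),\qquad \phi(y)=\min\{g(x)\mid x\in X,\ Mx=b+By\}.$$
*Assume that $M$ has independent rows, and that the minimum is attained, at $x(y)$, for every $y$ in the nonempty open set $\mathcal D$ where the problem is feasible. If $\phi(\cdot)$ is a $\vartheta$-self-concordant barrier for $\mathrm{cl}\,\mathcal D$, we call it a $\nu$-separable barrier with parameter $\vartheta$. If in addition every $F_i(\cdot)$ is $-\ln(\cdot)$, we call it an LPWC barrier.*

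3. *The extension complexity $\mathrm{xc}(K)$ of a pointed polyhedron $K$ is the least $r$ such that $K$ is an affine image of a set $\{x\in\Re^r\mid Mx=b,\ x\ge0\}$.*

For a $\nu$-self-concordant barrier $F(\cdot)$ with domain $X$, a point $x\in X$ and $r=\|h\|_x$, we use the following facts [13, Theorems 4.1.5, 4.1.7, 4.2.4]:

$$r<1\ \Rightarrow\ x+h\in X, \tag{1}$$
$$x+h\in X\ \Rightarrow\ F(x+h)\ge F(x)+\nabla F(x)^Th+r-\ln(1+r), \tag{2}$$
$$x+h\in X\ \Rightarrow\ (\nabla F(x+h)-\nabla F(x))^Th\ge \frac{r^2}{1+r}\ge r-1, \tag{3}$$
$$x+h\in\mathrm{cl}\,X\ \Rightarrow\ \nabla F(x)^Th\le\nu. \tag{4}$$

The next proposition is standard.

**Proposition 1** *Let $\phi(\cdot)$ be a value function as in Definition 1, and let $x=x(y)$.*

1. *If $Mx'=b+By'$, then $\nabla\phi(y)^T(y'-y)=\nabla g(x)^T(x'-x)$.*
2. *If $q=Dx(y)p$, then $D^k\phi(y)[p,\dots,p]=D^kg(x)[q,\dots,q]$ for $k=1,2,3$.*
3. *If $\mathrm{LPWC}_y$ has $c=0$, $w=e$ and bounded feasible regions, then $\phi(\cdot)$ is an LPWC barrier with parameter $N$.*

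*Proof:* The optimality condition is $\nabla g(x)=M^T\pi$. By the implicit function theorem $x$ and $\pi$ are $C^2$ in $y$, and $\nabla\phi=B^T\pi$. This gives 1), and since $Mq=Bp$ it gives 2) for $k=1$. Differentiating the optimality condition gives $\nabla^2g(x)q=M^TD\pi\,p$, and hence the case $k=2$. The derivative of $q$ lies in the nullspace of $M$, so it is orthogonal to $\nabla^2g(x)q$, which gives $k=3$.

In 3) the two differential inequalities follow from 2). As $y$ approaches a boundary point of $\mathcal D$, $x(y)$ stays bounded and has no positive limit point, so $\phi(y)\to\infty$. □

The parameter of $\phi(\cdot)$ governs path following in the original variables. Indeed, the vector $q$ above minimizes $q^T\nabla^2g(x)q$ subject to $Mq=Bp$. A linear objective in $y$ therefore has the same local dual norm for $g(\cdot)$, restricted to the constraints, as for $\phi(\cdot)$. The usual short-step rule then increases the path parameter by a factor $1+\Omega(1/\sqrt\vartheta)$ per Newton step, however large $N$ is.

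**Theorem 1**

1. *If a polyhedron $K$ has an LPWC barrier with parameter $\vartheta$, and $T$ is the tangent cone of $K$ at a vertex, then $\vartheta\ge\mathrm{xc}(T)$.*
2. *If $K$ is a full-dimensional pointed polyhedral cone, the least parameter of an LPWC barrier for $K$ is $\mathrm{xc}(K)$.*

*Proof:* Let $v$ be the vertex, and let $Z$ index the variables that vanish on all of the nonempty set $Q=\{x\ge0\mid Mx=b+Bv\}$. Some point of $Q$ is positive outside $Z$, so
$$T=\{p\mid Mq=Bp\text{ for some }q\text{ with }q_Z\ge0\}.$$
Since $T$ is pointed, $q_Z=0$ forces $p=0$. Thus $p$ is a linear function of $q_Z$, and $\mathrm{xc}(T)\le|Z|$.

Fix $y^1\in\mathcal D$, and let $x^1=x(y^1)$ and $y^t=v+t(y^1-v)$. By (4), $\frac{d}{dt}\phi(y^t)\ge-\vartheta/t$, so $\phi(y^t)\le\phi(y^1)+\vartheta\ln(1/t)$. The optimality condition at $x^1$ shows that whenever $Mx=b+By$,
$$g(x)=\pi^T(b+By)+\sum_iw_i(x_i/x_i^1-\ln x_i).$$
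Every summand is bounded below. By Hoffman's error bound, $x(y^t)$ is within $O(t)$ of $Q$, so $x_i(y^t)=O(t)$ for $i\in Z$. Hence $\phi(y^t)\ge|Z|\ln(1/t)-O(1)$ as $t\to0$, proving 1).

For 2), let $r=\mathrm{xc}(K)$. Passing to recession cones, $K=\{Cx\mid Mx=0,\ x\in\Re_+^r\}$. By minimality no variable vanishes identically. There is also no nonzero $d\ge0$ with $Md=0$ and $Cd=0$. Otherwise the sign constraints on the support of $d$ could be dropped, and those variables eliminated as above. Proposition 1 now gives a barrier with parameter $r$. □

## 3 Barriers with small parameters

Yannakakis [18] showed that extended formulations correspond to families of nonnegative functions on the vertices that generate all the slacks. The size of the formulation is the number of functions. The next theorem shows that the barrier parameter need only pay for the functions that are below their maximum at any one vertex.

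**Theorem 2** *Let $K$ be a full-dimensional polytope with vertex set $V$ and facet inequalities $s_j(y)\ge0$. Let $h_1,\dots,h_N:V\to[0,1]$, and suppose that on $V$ each $s_j$ equals $\sum_i\lambda_{ji}h_i$ with $\lambda_{ji}\ge0$. If*
$$\sum_i(1-h_i(v))^2\le\sigma\qquad\text{for all }v\in V,$$
*then $K$ has an LPWC barrier with parameter $6\sigma$, with $c=0$, $w=e$ and at most $2N$ variables.*

*Proof:* Discard any $h_i$ that is identically zero. Use the variables $x=(e+u,e-u)$ and the constraints
$$\sum_i\lambda_{ji}(1+u_i)=s_j(y)\qquad\text{for all } j.$$
Then $g=\sum_i\psi(u_i)$, where $\psi(u)=-\ln(1-u^2)$. If the problem is feasible, then $y$ is interior to $K$. Conversely, an interior point is a convex combination $\sum_v\alpha_vv$ with all $\alpha_v>0$. The vector with components $u_i'=\sum_v\alpha_vh_i(v)-1$ is then feasible, and $\|u'\|^2\le\sigma$ by convexity. After redundant equations are deleted, Proposition 1 shows that $\phi(\cdot)$ is a self-concordant barrier for $K$.

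Let $u$ be optimal for $y$. Since $\psi'(u_i)^2/\psi''(u_i)=2u_i^2/(1+u_i^2)$, part 2 of Proposition 1 and the Cauchy-Schwarz inequality give
$$(D\phi(y)[p])^2\le2\|u\|^2D^2\phi(y)[p,p].$$
It remains to show that $\|u\|^2\le3\sigma$. For $|\alpha|<1$ and $|\beta|\le1$ we claim that
$$\frac{\alpha(\alpha-\beta)}{1-\alpha^2}\ge\frac{\alpha^2-3\beta^2}{2}. \tag{5}$$
By symmetry take $\alpha\ge0$. If $\beta\le\alpha$, the left side is at least $\alpha(\alpha-\beta)\ge(\alpha^2-\beta^2)/2$. If $\beta>\alpha$, then $(\beta-\alpha)/(1-\alpha)\le\beta$, so the left side is at least $-\beta^2$, which again suffices.

Now sum (5) with $\alpha=u_i$ and $\beta=u_i'$. The left sides add to zero by the optimality of $u$, so $\|u\|^2\le3\|u'\|^2\le3\sigma$. □

**Theorem 3** *Let $n\ge3$ and $0\le t_1<\dots<t_n\le1$, with $t_{j+1}-t_j\ge2^{-L}$ for an integer $L\ge1$. Then the polygon with vertices $(t_j,t_j^2)$ has an LPWC barrier with parameter $O(L)$ and $O(nL)$ variables.*

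*Proof:* Let $z_j$ and $\omega_j$ be the midpoint and half-length of $[t_j,t_{j+1}]$. At the vertex $(t,t^2)$, the slack of the $j$th edge is $(t-z_j)^2-\omega_j^2$. We split this slack into contributions from different scales.

Let $d=d_l=2^{-l}$ and $G_l=\{0,d,2d,\dots,1\}$. For $z=\alpha+\theta d$, where $\alpha,\alpha+d\in G_l$ and $0\le\theta\le1$, define
$$\psi_l(t,z)=(1-\theta)\min\{(t-\alpha)^2,4d^2\}+\theta\min\{(t-\alpha-d)^2,4d^2\}-\theta(1-\theta)d^2.$$
This function has three properties.

- It equals $(t-z)^2$ for $t\in[\alpha-d,\alpha+2d]$, and so whenever $|t-z|\le d$.
- It is nondecreasing as $t$ moves away from $z$ in either direction, and takes its maximum value for all $|t-z|\ge3d$.
- The function $z\mapsto\psi_l(t,z)-z^2$ is affine between consecutive points of $G_l$.

Let $l_j$ be the largest $l$ with $d_l\ge\omega_j$, so $1\le l_j\le L+1$. Put $\Delta_l=\psi_{l-1}-\psi_l$ and $R_j(t)=\psi_{l_j}(t,z_j)-\omega_j^2$. Since $\psi_0(t,z)=(t-z)^2$ on $[0,1]^2$,
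$$(t-z_j)^2-\omega_j^2=\sum_{l=1}^{l_j}\Delta_l(t,z_j)+R_j(t).$$

By the third property, $\Delta_l(\cdot,z_j)$ is a convex combination of two functions $\Delta_l(\cdot,\alpha)$ with $\alpha\in G_l$. Such a function is zero for $|t-\alpha|\le2d_l$, and equals $\psi_{l-1}(t,\alpha)-4d_l^2$ elsewhere. It is therefore nonnegative, and is at its maximum for $|t-\alpha|\ge6d_l$. For given $t$ and $l$, at most 12 of these functions are below their maximum.

The function $R_j(\cdot)$ is nonnegative for $|t-z_j|\ge\omega_j$, hence at every vertex. It is at its maximum for $|t-z_j|\ge3d_{l_j}$. The intervals with $l_j=l$ are longer than $d_l$, so their midpoints are more than $d_l$ apart. For given $t$ and $l$, at most 6 of the corresponding $R_j(\cdot)$ are below their maximum.

Divide each function used by its maximum over $t\in\Re$, which is positive. Add one more function for the remaining edge, whose slack is $(t-t_1)(t_n-t)$. Theorem 2 applies with $\sigma=18(L+1)+1$. □

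**Corollary 1** *For every $n\ge3$ there is an $n$-gon $K$ with $\mathrm{xc}(K)\ge\sqrt n-2$ that has an LPWC barrier with parameter $O(\ln n)$.*

*Proof:* Apply Theorem 3 to algebraically independent $t_j$ with gaps at least $1/(2n)$. The lower bound is the argument of [9]. A representation with $r$ variables is described by at most $(r+1)(r+2)$ real numbers. Each vertex of $K$ is the image of a basic solution, so each $t_j$ lies in the field generated by these numbers. Hence $n\le(r+1)(r+2)$. □

## 4 Lower bounds

We now consider polyhedra
$$K=\{y\in\Re^m\mid |a_j^Ty|\le1,\ j=1,\dots,n\},$$
where the $a_j$ are unit vectors satisfying
$$\sum_{j\in J}a_ja_j^T\preceq2I\qquad\text{whenever }|J|\le k. \tag{6}$$
Condition (6) holds, for example, if $|a_i^Ta_j|\le1/k$ for all $i\ne j$. As in the geometric viewpoint of [15], a *short step* is a move from $x$ to $x+h$ with $h^T\nabla^2g(x)h\le1/4$.

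**Lemma 1** *If $F(\cdot)$ is a $\nu$-self-concordant barrier with domain $X$, $x\in X$ and $x+h\in\mathrm{cl}\,X$, then $\|h\|_x\le2\nu+2-\nabla F(x)^Th$.*

*Proof:* Let $z=x+h/2$. By (3) and (4),
$$\tfrac12\|h\|_x-1\le\tfrac12(\nabla F(z)-\nabla F(x))^Th\le\nu-\tfrac12\nabla F(x)^Th.\qquad\square$$

**Theorem 4** *Let $n\ge21$, $1\le\nu\le n$ and $\rho\ge1$, and assume (6) with $k=\lceil2^{18}\nu^2\rho^2\ln^2n\rceil$. Let $\phi(\cdot)$ be a $\nu$-separable barrier with parameter $\vartheta$ whose domain satisfies $K\subset\mathrm{cl}\,\mathcal D\subset\rho K$. Then*

1. *$\vartheta\ge n/(2^{17}\nu\rho^2\ln^2n)$;*
2. *if $\vartheta\le n^2$, then for every $x^0\in X$ there is a $y\in\frac12K$ such that at least $\sqrt{n/k}\,/(3072\rho^2\ln n)$ short steps are needed to move from $x^0$ to $x(y)$.*

The proof evaluates $x(y)$ at a random point. Each constraint must be correlated with some block $x_i$, while each block can be correlated with only a few constraints. The second fact is a vector form of the entropy proof of Chang's inequality [10]. Related smoothness arguments are used to bound extension complexity in [5, 8]. Here the parameter $\vartheta$ supplies the smoothness, since the number of blocks is unrestricted.

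*Proof:* We may assume $\vartheta\le n^2$ in both parts. Let $\xi$ be a standard Gaussian vector in $\Re^m$, and put $\xi_j=a_j^T\xi$. Define
$$y=\begin{cases}\xi/(4\sqrt{\ln n})&\text{if }\max_j|\xi_j|\le2\sqrt{\ln n},\\ 0&\text{otherwise,}\end{cases}\qquad\quad\eta=\frac1{16\rho\sqrt{\ln n}}.$$
Then $y\in\frac12K\subset\mathcal D$ and $\mathbb Ey=0$. The second case has probability at most $1/n$. Since $\mathbb E\xi_j^4=3$, the Cauchy-Schwarz inequality gives
$$\mathbb E[(a_j^Ty)\xi_j]\ge\frac{1-\sqrt{3/n}}{4\sqrt{\ln n}}\ge2\rho\eta. \tag{7}$$

*Step 1: movement of the blocks.* Let $x=x(y)$, and let $x'=x(y')$ for any $y'\in\frac12K$. Since $y+(y-y')/2\in K$, (4) gives $\nabla\phi(y)^T(y-y')\le2\vartheta$. Adding the same inequality with $y$ and $y'$ exchanged, and using Proposition 1,
$$(\nabla g(x)-\nabla g(x'))^T(x-x')\le4\vartheta.$$
Every block contributes a nonnegative amount to the left side. By (3) and $w_i\ge1$,
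$$\|x_i-x_i'\|_{x_i'}\le4\vartheta+1\le5\vartheta, \tag{8}$$
where the norms in block $i$ are those of $F_i(\cdot)$. In particular $x$ is bounded. Its mean $\bar x$ lies in $X$ and satisfies $M\bar x=b$. Define
$$r_i=\|x_i-\bar x_i\|_{\bar x_i},\qquad \epsilon_i=\mathbb E\,\frac{r_i^2}{1+r_i}.$$
We claim that
$$1+r_i\le n^4,\qquad \epsilon_i\le\mathbb Er_i\le4\nu,\qquad\sum_i\epsilon_i\le2\vartheta. \tag{9}$$

By (1) and (8), both points $x_i'\pm(x_i-x_i')/(5\vartheta)$ lie in $\mathrm{cl}\,X_i$. Averaging over an independent copy $y'$ of $y$ shows that $\bar x_i\pm(x_i-\bar x_i)/(5\vartheta)\in\mathrm{cl}\,X_i$. Lemma 1, applied with both signs, gives $r_i\le5\vartheta(2\nu+2)\le20n^3$. This is the first claim.

The second follows by taking expectations in Lemma 1 with $h=x_i-\bar x_i$.

For the third, $2y\in K$ gives $\phi(y)-\phi(0)\le\nabla\phi(y)^Ty\le\vartheta$. Now use (2) at $\bar x$, together with $r-\ln(1+r)\ge r^2/(2+2r)$ and $g(\bar x)\ge\phi(0)$. We obtain
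$$\phi(0)+\vartheta\ge\mathbb Eg(x)\ge g(\bar x)+\tfrac12\sum_i\epsilon_i\ge\phi(0)+\tfrac12\sum_i\epsilon_i.$$

*Step 2: each block serves few constraints.* Let
$$T_i=\mathbb E\left[\nabla^2F_i(\bar x_i)^{1/2}(x_i-\bar x_i)\xi^T\right],$$
and say that block $i$ *serves* $j$ if $\|T_ia_j\|\ge\eta$.

If $T_i\neq0$, let $U=T_i/\|T_i\|_F$. Then $\|U\xi\|^2$ is a convex combination of squares of standard Gaussians, so $\mathbb E\exp(\|U\xi\|^2/4)\le\sqrt2$. The probability density $p=(1+r_i)/\mathbb E(1+r_i)$ is at most $n^4$ by (9). Jensen's inequality gives
$$\mathbb E[p\|U\xi\|^2]\le4\ln\mathbb E[p\exp(\|U\xi\|^2/4)]\le4\ln(\sqrt2n^4)\le17\ln n.$$
Since $\|T_i\|_F\le\mathbb E[r_i\|U\xi\|]$ and $\mathbb E(1+r_i)\le5\nu$, the Cauchy-Schwarz inequality yields
$$\|T_i\|_F^2\le\epsilon_i\,\mathbb E[(1+r_i)\|U\xi\|^2]\le85\nu\epsilon_i\ln n.$$

If block $i$ serves every element of $J$, and $|J|\le k$, then (6) gives $|J|\eta^2\le2\|T_i\|_F^2$. Therefore
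$$|J|\le43520\,\nu\rho^2\epsilon_i\ln^2n. \tag{10}$$
The right side is less than $k$, because $\epsilon_i\le4\nu$. So block $i$ serves fewer than $k$ indices, and (10) holds for the set of all indices that it serves.

*Step 3: each constraint is served.* Fix $j$. We have $\rho-a_j^Ty'\ge0$ whenever $x'\in X$ and $Mx'=b+By'$. Since $X$ is open and convex, there is a Lagrange multiplier $\pi$ such that
$$\rho-a_j^Ty'+\pi^T(b+By'-Mx')\ge0\qquad\text{for all }x'\in X,\ y'\in\Re^m.$$
The terms in $y'$ must cancel, leaving an affine function of $x'$ that is nonnegative on the product $X$. Distributing its constant term among the blocks gives affine functions $\lambda_{ji}(\cdot)$, nonnegative on $X_i$, with
$$\rho-a_j^Ty'=\sum_i\lambda_{ji}(x_i')\qquad\text{whenever }Mx'=b+By'. \tag{11}$$
In particular $\sum_i\lambda_{ji}(\bar x_i)=\rho$.

By (1), every affine $\lambda(\cdot)$ that is nonnegative on $X_i$ satisfies
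$$|\lambda(z+h)-\lambda(z)|\le\lambda(z)\|h\|_z,\qquad z\in X_i. \tag{12}$$
It follows that $|\mathbb E[\lambda_{ji}(x_i)\xi_j]|\le\lambda_{ji}(\bar x_i)\|T_ia_j\|$. The sum of these quantities over the blocks that do not serve $j$ is at most $\rho\eta$.

Let $\Lambda_j$ be the sum of $\lambda_{ji}(x_i)$ over the blocks that serve $j$. From (7) and (11),
$$|\mathbb E[\Lambda_j\xi_j]|\ge\rho\eta,\qquad0\le\Lambda_j\le3\rho/2. \tag{13}$$
Thus every $j$ is served by some block. Summing (10) over $i$ and using (9) gives $n\le2^{17}\nu\rho^2\vartheta\ln^2n$, which proves 1).

*Step 4: short steps.* For $z,z'\in X$ let
$$\delta_i(z,z')=\sup_\lambda\left|\ln\frac{\lambda(z_i)}{\lambda(z_i')}\right|,\qquad\delta=\Big(\sum_i\delta_i^2\Big)^{1/2},$$
where the supremum is over affine functions that are positive on $X_i$. The function $\delta$ satisfies the triangle inequality. By (12), a short step $h$ from $z$ has $\delta_i\le2\|h_i\|_{z_i}$, and hence $\delta\le1$. It therefore suffices to bound $\delta(x,x^0)$ from below.

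Let $E_j$ be the event that some block serving $j$ has $\delta_i(x,x^0)>\eta/4$. Let $C_j$ be the smaller of $3\rho/2$ and the value of $\Lambda_j$ at $x^0$. We always have $|\Lambda_j-C_j|\le3\rho/2$. Each $\lambda_{ji}(\cdot)$ is either zero or positive on $X_i$, so outside $E_j$,
$$|\Lambda_j-C_j|\le(\exp(\eta/4)-1)\Lambda_j\le\rho\eta/2.$$
Since $\mathbb E\xi_j=0$, (13) implies
$$\rho\eta\le\mathbb E\big[|\Lambda_j-C_j|\,|\xi_j|\big]\le\rho\eta/2+(3\rho/2)\,\mathbb P(E_j)^{1/2},$$
and so $\mathbb P(E_j)\ge\eta^2/9$.

Each block serves fewer than $k$ indices. The expected number of blocks with $\delta_i(x,x^0)>\eta/4$ is therefore at least $n\eta^2/(9k)$. For some outcome $y$ we then have $\delta(x,x^0)\ge\eta^2\sqrt{n/k}/12$, which proves 2). □

The point $x(y)$ in part 2 lies on the central path for maximizing the linear objective with coefficient vector $\nabla\phi(y)$. Since $2y\in K$, the point $y$ achieves at most half of the optimal value. Part 2 is thus a lower bound for short-step path following, and it says nothing about long-step methods.

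**Corollary 2** *Fix $\nu,\rho\ge1$. There is a constant $C$ with the following property. Suppose $C\ln^3n\le m\le n/4$, and let the $a_j$ be independent and uniform on $\{\pm1/\sqrt m\}^m$. Then, with probability tending to one as $n\to\infty$, $K$ is a polytope and every $\nu$-separable barrier with $K\subset\mathrm{cl}\,\mathcal D\subset\rho K$ has parameter $\Omega(n/\ln^2n)$.*

*Proof:* By the restricted isometry theorem [3, Theorem 5.2], there are absolute constants $c_1,c_2>0$ such that (6) holds with probability at least $1-2\exp(-c_2m)$ when $k\le c_1m/\ln n$. A random sign vector avoids any given proper subspace with probability at least $1/2$, so $4m$ such vectors span $\Re^m$ with probability tending to one. Now apply Theorem 4. □

For these polytopes the hybrid volumetric barrier has parameter $O(\sqrt{mn})$. It is therefore asymptotically better than every barrier in Corollary 2 when $m=o(n/\ln^4n)$. When $m=\Theta(\ln^3 n)$, the barrier of Lee and Sidford [12] has a parameter that is polylogarithmic in $n$, while the lower bound is still nearly linear.

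For $\nu=1$, part 1 of Theorem 4 is tight up to a factor $O(\ln^2n)$ for all $\rho\le\sqrt n$ to which it applies. To see this, partition the indices into groups $J$ of size at most $\rho^2$, and add the 1-self-concordant barriers $-\ln(\rho^2-\sum_{j\in J}(a_j^Ty)^2)$. The closure of the domain lies between $K$ and $\rho K$, and the parameter is $O(n/\rho^2)$.

## 5 The Fisher equilibrium problem with Leontief utilities

Suppose that consumer $i$ has budget $w_i>0$, and needs $d_{ij}$ units of good $j$ per unit of utility. With one unit of each good available, the Eisenberg-Gale program is

$$
\begin{aligned}
(\mathrm{EGL})\qquad\max\quad&\sum_iw_i\ln u_i\\
\text{s.t.}\quad&\sum_id_{ij}u_i\le1\quad\text{for all }j,\\
&u\ge0.
\end{aligned}
$$

Consider a market with $2m$ consumers and $2n\geq 2m$ goods. Only the constraints $u\ge0$ carry positive weights, so EGL satisfies the assumptions of [2, Corollary 2]. After initialization, the algorithm given there finds an $\epsilon$-optimal solution in $O((mn)^{1/4}\ln(\|w\|/\epsilon))$ iterations.

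Let the $a_j$ be as in Corollary 2, with entries $a_{ij}$. Index the consumers by $(i,\sigma)$ and the goods by $(j,\tau)$, where $\sigma,\tau\in\{\pm1\}$. Consumer $(i,\sigma)$ needs one unit of good $(j,\tau)$ if $\sigma=\tau\,\mathrm{sign}(a_{ij})$, and none otherwise. Under the substitution
$$u_{i,\sigma}=\frac{1-\kappa}{m}+\frac{\sigma\kappa y_i}{\sqrt m},$$
the constraint for good $(j,\tau)$ becomes $\tau a_j^Ty\le1$. For small $\kappa>0$ we have $u>0$ throughout the polytope $K$. An affine substitution preserves both the form in Definition 1 and the barrier parameter, so Corollary 2 gives the following result.

**Corollary 3** *Fix $\nu$, and let $C\ln^3n\le m\le n/4$, with $C$ and $n$ sufficiently large. There is a Leontief market with $2m$ consumers, $2n$ goods and requirements in $\{0,1\}$ such that every $\nu$-separable barrier for the feasible region of EGL has parameter $\Omega(n/\ln^2n)$.*

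For these markets, an iteration bound proportional to $\sqrt\vartheta$ cannot fall below order $\sqrt n/\ln n$ for any reformulation covered by Definition 1 with $\nu$ fixed. We do not know whether a similar statement holds for the market with linear utilities treated in [2]. Its dual constraint normals are sparse and do not satisfy (6) in general, so a different argument would be needed.
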